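\documentclass[aps,pre,onecolumn,a4paper]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rH}{\mathrm H}
\newcommand{\rA}{\mathrm A}
\newcommand{\lH}{\lambda_{\rm H}}
\newcommand{\lA}{\lambda_{\rm A}}
\newcommand{\nH}{n_{\rm H}}
\newcommand{\nA}{n_{\rm A}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Skill erosion, the critical benefit of AI and the thresholds of adoption on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
People who rely on AI can lose the skill that they would need to do without it. In a recent model of this effect, invasion arguments show that a well-mixed population of imitating agents is bistable when the benefit $b$ of AI lies in a window $\theta^*<b<1$. We turn this local criterion into a global theorem and extend it to networks. We work without crowding or exploration, and allow any smooth, strictly increasing and symmetric imitation rule, including the linear and Fermi rules. We prove that every large well-mixed population containing both behaviours has a critical benefit inside the window, below which it returns to independent work and above which it locks in. This benefit increases strictly with skill. For linear imitation, with erosion at least as fast as learning, no finite number of moments of skill determines the outcome. On any connected undirected network of bounded degree, a lone non-user can invade for $b<\theta^*$ and a lone AI user for $b>1$. On infinite networks with degrees between $2$ and $d$, both thresholds move inwards by at least a constant times $1/d$. This order is exact on regular trees, and on the line the two thresholds coincide.
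\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A person who hands a task over to generative artificial intelligence (AI) stops practising it, and may later perform it less well unaided~\cite{liu,budzyn}. When people also choose their tools by watching each other, this loss feeds back on adoption. The more a population uses AI, the less convincing are the examples of independent work that remain to be imitated. Whether this process can be undone is a question about global dynamics, because a population need not be close to universal use or to no use at all.

Several recent models find that skill loss creates alternative stable states. This occurs for a single learner~\cite{huang}, for population averages~\cite{park} and, in the work of Frigerio et al.~\cite{frigerio}, for agents with individual skills, analysed at weak selection. Our starting point is the work of Lambiotte~\cite{lambiotte}, who treated linear imitation at finite selection. For a well-mixed population without crowding or exploration, he showed that a lone AI user invades experts when the benefit $b$ of AI exceeds $1$, and that a lone non-user invades unskilled AI users when $b$ is below an explicit threshold $\theta^*$. Both absorbing states thus resist invasion for $\theta^*<b<1$. Away from these states, the picture in Ref.~\cite{lambiotte} rests on approximations and numerics. This applies to the monotonicity and instability of the branch of mixed states, and to the basins of attraction, which are located by simulations and moment closures. Networks are proposed there as an extension.

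Here we keep the same setting, without crowding or exploration, and allow a general symmetric imitation rule (Secs.~\ref{sec:model} and~\ref{sec:dynamics}). We first show that the thresholds of a large well-mixed population are global (Sec.~\ref{sec:thresholds}). Whatever its skills, a population containing both behaviours returns to independent work for $b\le\theta^*$ and locks in for $b\ge1$.

Second, we ask what happens inside the window (Sec.~\ref{sec:fate}). Our main result, Theorem~\ref{th:main}, assigns to each such population a single critical benefit, which separates return from lock-in. For linear imitation, with erosion at least as fast as learning, we prove that spreading the skills within either group always favours a return, and that no finite set of moments decides the outcome. The critical benefit also determines how long a temporary advantage of AI must last to become irreversible (Sec.~\ref{sec:duration}).

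Third, we place the agents on a network (Sec.~\ref{sec:networks}). Both invasion conditions remain sufficient on every connected undirected network of bounded degree. On infinite networks of bounded degree without leaves, they are no longer necessary. In particular, AI that performs worse than experts can invade them. The window remains open on networks with strong expansion and closes on the line.

Our proofs adapt several established ideas. Comparison of ordered solutions is the basis of monotone dynamics~\cite{hirsch,jiang}, which has also been developed for mean-field diffusions~\cite{lqyz}. Sharp thresholds are known for reaction--diffusion equations~\cite{zlatos,polacik}, and we borrow from that literature the comparison of a positive solution of the linearised equation with a derivative of the solution itself. Our network bounds extend the martingale arguments used for fixed fitness~\cite{lieberman,antal}.

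\section{Model}\label{sec:model}

We use the model of Ref.~\cite{lambiotte}, with crowding and exploration set to zero. An agent is either a non-user (H) or an AI user (A), and has a skill $s\in[0,1]$. A non-user earns $s$ and learns, $\dot s=\lH(1-s)$. An AI user earns $b$ and forgets, $\dot s=-\lA s$. Both rates are positive, and we write $\lambda=\min(\lH,\lA)$. At rate $1$, each agent observes a random peer and copies their behaviour with probability $g(\Delta)$, where $\Delta$ is the payoff of the peer minus their own. In a well-mixed population, the peer is drawn uniformly from all $N$ agents. On a network, the peer is a uniformly chosen neighbour.

We let $b$ range over $[0,b_{\max}]$, with $b_{\max}>1$. Throughout, $g$ is continuously differentiable on $[-b_{\max},b_{\max}]$ and satisfies
\begin{equation}
g(\Delta)+g(-\Delta)=1,\qquad \epsilon\le g\le1-\epsilon,\qquad \ell\le g'\le L,
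\label{eq:rule}
\end{equation}
for some positive $\epsilon$, $\ell$ and $L$. This includes the linear rule $g=(1+\beta\Delta)/2$ with $0<\beta<1/b_{\max}$, and the Fermi rule at any positive strength of selection. We write
\begin{equation}
\phi(s)=g(s-b).
\end{equation}
An AI user thus copies a non-user of skill $s$ with probability $\phi(s)$, and the non-user copies the AI user with probability $1-\phi(s)$. In the proofs, $C$ and $\gamma$ are positive constants whose values may change from line to line.

\section{Population dynamics}\label{sec:dynamics}

In this section, we describe a large well-mixed population and state that its dynamics preserves an order. A state is a probability measure $\nu=(\nH,\nA)$ on $\{\rH,\rA\}\times[0,1]$. We use the weak topology, for which the set of states is compact, and write $\langle f,\nu\rangle$ for the integral of $f$. Let $x$ be the fraction of AI users, $y=1-x$, and $k=\langle\phi,\nH\rangle$. The rate equations~\cite{frigerio,lambiotte} are
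\begin{align}
\partial_t\nH&=-\partial_s[\lH(1-s)\nH]-x(1-\phi)\nH+k\,\nA,\nonumber\\
\partial_t\nA&=\partial_s[\lA s\,\nA]+x(1-\phi)\nH-k\,\nA .
\label{eq:rate}
\end{align}
By a solution we mean the law of an agent who switches at these rates (Appendix~\ref{app:comparison}). Integration over skill gives
\begin{equation}
\dot y=x(2k-y)=x\langle2\phi-1,\nH\rangle .
\label{eq:y}
\end{equation}
A state is \emph{mixed} if $0<x<1$. As $|\dot y|\le xy$, it then stays mixed at all finite times. A solution \emph{returns} if $x\to0$, \emph{locks in} if $x\to1$, and is \emph{undecided} if $x$ stays bounded away from $0$ and $1$.

We order the states of one agent componentwise, with $\rA<\rH$. We write $\nu\preceq\tilde\nu$ if $\langle f,\nu\rangle\le\langle f,\tilde\nu\rangle$ for every continuous nondecreasing $f$. By Strassen's theorem~\cite{strassen}, this holds exactly when the two laws have a coupling in which the second agent is almost surely above the first. In other words, $\tilde\nu$ is obtained from $\nu$ by raising skills and turning AI users into non-users. For two solutions, we write $\Delta y=\tilde y-y$ and $\Delta k=\tilde k-k$.

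\begin{lemma}\label{lem:order}
Equation~\eqref{eq:rate} has a unique solution from each state, which depends continuously on that state and on $b$. If two solutions have $\nu_0\preceq\tilde\nu_0$ and benefits $b\ge\tilde b$, then $\nu_t\preceq\tilde\nu_t$ for all $t\ge0$, and
\begin{equation}
\Delta k\ge\epsilon\,\Delta y+\ell(b-\tilde b)\tilde y,\qquad
\frac{d}{dt}\Delta y\ge2\tilde x\,\Delta k-2\,\Delta y .
\label{eq:gap}
\end{equation}
If, in addition, both are mixed and $(\nu_0,b)\ne(\tilde\nu_0,\tilde b)$, then $\Delta y>0$ at some time.
\end{lemma}

The proof is given in Appendix~\ref{app:comparison}.

\section{Global thresholds}\label{sec:thresholds}

We now show that the invasion thresholds control all mixed populations. We denote by $e_\rH$ the absorbing state in which all agents are non-users with skill $1$, and by $e_\rA$ the one in which all are AI users with skill $0$.

\subsection{The value of a holdout}\label{sec:holdout}

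Following Ref.~\cite{lambiotte}, we call a non-user surrounded by unskilled AI users a holdout. A holdout who starts with skill $s$ has skill $s_t=1-(1-s)e^{-\lH t}$ at time $t$. They create new holdouts of skill $0$ at rate $\phi(s_t)$ and give up at rate $1-\phi(s_t)$, which defines a branching process. For $0<z\le1$, let
\begin{equation}
T_z(s)=\int_0^\infty\exp\Big(-\int_0^t[1-z\phi(s_r)]\,dr\Big)dt .
\label{eq:T}
\end{equation}
This function has a continuous positive derivative on $[0,1]$ and satisfies $\lH(1-s)T_z'=(1-z\phi)T_z-1$. Conditioning on the time of giving up shows that the number of converts has mean $T_1(s)-1$ and generating function $[1-(1-z)T_z(s)]/z$.

The mean lifetime $T_1(0)$ decreases strictly with $b$. It exceeds $2$ at $b=0$ and is below $2$ at $b=1$. We define $\theta^*\in(0,1)$ as the benefit at which
\begin{equation}
T_1(0)=2 .
\label{eq:theta}
\end{equation}
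An unskilled holdout then makes one convert on average, so that for linear imitation $\theta^*$ is the threshold of Ref.~\cite{lambiotte}. Let $\phi_*$ and $R$ be the functions $\phi$ and $T_1-1$ at $b=\theta^*$. The function $R$ plays the role of a reproductive value, and
\begin{equation}
R(0)=1,\qquad \gamma\le R'\le C,\qquad \lH(1-s)R'=(1-\phi_*)R-\phi_* .
\label{eq:R}
\end{equation}

For $b<\theta^*$, the branching process is supercritical. Its extinction probability from skill $0$ is the unique root $z\in(0,1)$ of $T_z(0)=1+z$. From skill $s$, it survives with probability $p(s)=(1-z)[T_z(s)-1]/z\in(0,1)$, and
\begin{equation}
p'>0,\qquad \lH(1-s)p'=(1-\phi)p-p(0)\,\phi\,(1-p).
\label{eq:p}
\end{equation}

\subsection{Outside the window, history does not matter}

\begin{lemma}\label{lem:outside}
(i) The state $e_\rH$ attracts a neighbourhood of itself if $b<1$, and $e_\rA$ does so if $b>\theta^*$. (ii) Every mixed solution returns if $b\le\theta^*$, and locks in if $b\ge1$.
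\end{lemma}

\begin{proof}
The mean skill $S$ satisfies
\begin{equation}
\dot S\le(\lH+\lA)y-\lA S,\qquad \frac{d}{dt}(1-S)\le(\lH+\lA)x-\lH(1-S).
\label{eq:S}
\end{equation}
Hence solutions that return converge to $e_\rH$, and those that lock in converge to $e_\rA$. Equations~\eqref{eq:rate} and~\eqref{eq:R} also give
\begin{equation}
\frac{d}{dt}\langle R,\nH\rangle=y\lH\langle(1-s)R',\nH\rangle+k\langle R-1,\nA\rangle+x\langle(\phi-\phi_*)(1+R),\nH\rangle .
\label{eq:value}
\end{equation}

(i) If $b<1$, then $\phi(1)>1/2$ and $\dot x\le-\gamma x$ near $e_\rH$. If $b>\theta^*$, the right-hand side of Eq.~\eqref{eq:value} is at most $Cy(y+S)-2\ell(b-\theta^*)xy$, and hence at most $-\gamma y$ near $e_\rA$. By Eq.~\eqref{eq:S}, for small $\eta>0$ the respective functions
\begin{equation}
\Psi_\rH=x+\eta(1-S),\qquad \Psi_\rA=\langle R,\nH\rangle+\eta S
\label{eq:lyap}
\end{equation}
satisfy $\dot\Psi\le-\gamma\Psi$ whenever they are below a fixed positive level.

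(ii) Put $I_\rH=\langle1-s,\nH\rangle$ and $I_\rA=\langle1-s,\nA\rangle$. If $b\le\theta^*$, the three terms in Eq.~\eqref{eq:value} are nonnegative. Thus $y\ge y(0)/R(1)$ at all times, and the first term shows that $I_\rH$ is integrable over $t\ge0$. As $d\ln x/dt\le-[2\phi(1)-1]y+2LI_\rH$, we obtain $x\to0$.

If $b\ge1$, then $d\ln x/dt\ge2\ell I_\rH$, so that $x$ is nondecreasing and $I_\rH$ is integrable. Suppose that $x$ does not tend to $1$. Then $k\ge\epsilon y$ is bounded away from zero, and $\dot I_\rH\ge kI_\rA-(1+\lH)I_\rH$ shows that $I_\rA$ is integrable. In turn, $\dot I_\rA\ge\lA x-(1+\lA)I_\rA$ shows that $x$ is integrable, which contradicts $x\ge x(0)>0$.
\end{proof}

\subsection{The mixed stationary state is unique}\label{sec:branch}

\begin{lemma}\label{lem:branch}
A mixed stationary state exists if and only if $\theta^*<b<1$. It is then unique, and its adoption decreases strictly with $b$.
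\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:y}, such a state has $k=y/2$. Fix $y\in(0,1)$ and let an agent switch at the constant rates $(1-y)(1-\phi)$ and $y/2$. This agent has a unique invariant law (Appendix~\ref{app:comparison}), given by the zero-flux construction of Refs.~\cite{frigerio,lambiotte}:
\begin{equation}
\lH(1-s)\nH=\lA s\,\nA\propto s^{y/(2\lA)}e^{-(1-y)J(s)},\qquad J(s)=\int_0^s\frac{1-\phi(r)}{\lH(1-r)}\,dr .
\end{equation}
Let $Y$ be the mass of non-users in this law, and $G$ the mean of $\phi$ among them. The two switching fluxes balance, so that $(1-Y)y/2=Y(1-y)(1-G)$. The law is a stationary state when $(Y,YG)=(y,y/2)$, which therefore happens exactly when $G=1/2$.

The derivative $\partial_yG$ is the covariance, among non-users, of the strictly increasing functions $\phi$ and $J+(\ln s)/(2\lA)$. It is thus positive. Likewise $\partial_bG<0$, because $\partial_b\phi<0$ and $\partial_bJ$ increases with $s$. As $y\to0$, the change of variable $s=1-e^{-\lH t}$ gives $G\to1-1/T_1(0)$, which is below $1/2$ exactly when $b>\theta^*$. As $y\to1$, the normalised density of non-users concentrates at $s=1$, so that $G\to\phi(1)$, which exceeds $1/2$ exactly when $b<1$. The lemma follows.
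\end{proof}

For later use, differentiating the balance of fluxes at the point where $G=1/2$ gives
\begin{equation}
\partial_yY=1+2xy\,\partial_yG>1,\qquad \partial_y(YG)=\tfrac12\partial_yY+y\,\partial_yG>\tfrac12 .
\label{eq:gain}
\end{equation}

\section{Which populations return?}\label{sec:fate}

Inside the window, the outcome depends on the initial state. The results so far do not exclude that many populations oscillate forever, or remain undecided over a whole range of benefits. The following theorem rules this out.

\begin{theorem}\label{th:main}
Let $g$ satisfy Eq.~\eqref{eq:rule} and let $\lH,\lA>0$. Each mixed state $\nu$ has a critical benefit $b_c(\nu)\in(\theta^*,1)$ with the following properties.

(i) The solution from $\nu$ returns if $b<b_c(\nu)$, locks in if $b>b_c(\nu)$, and is undecided if $b=b_c(\nu)$.

(ii) The function $b_c$ is continuous. If $\nu\preceq\tilde\nu$ are distinct mixed states, then $b_c(\nu)<b_c(\tilde\nu)$. Moreover, $b_c(\nu)\to1$ as $\nu\to e_\rH$ and $b_c(\nu)\to\theta^*$ as $\nu\to e_\rA$.

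(iii) Consider well-mixed populations of $N$ agents whose initial empirical measures converge to $\nu$. As $N\to\infty$, the probability of ending with no AI users tends to $1$ if $b<b_c(\nu)$, and to $0$ if $b>b_c(\nu)$.
\end{theorem}

The main step is the following lemma, proved in Appendix~\ref{app:sharp}.

\begin{lemma}\label{lem:sharp}
If two undecided solutions have $\nu_0\preceq\tilde\nu_0$ and $b\ge\tilde b$, then $\nu_0=\tilde\nu_0$ and $b=\tilde b$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The pairs $(\nu,b)$ with $b<1$ that return form an open set. To see this, fix $b_1\in(b,1)$. At some time, the solution enters an open neighbourhood of $e_\rH$ that returns at benefit $b_1$. Solutions from nearby pairs enter it too, and they return by Lemma~\ref{lem:order}. In the same way, the pairs with $b>\theta^*$ that lock in form an open set.

By Lemmas~\ref{lem:order} and~\ref{lem:outside}, a mixed state therefore returns exactly for $b<b_-$ and locks in exactly for $b>b_+$, where $\theta^*<b_-\le b_+<1$. For $b\in[b_-,b_+]$, it is undecided. Otherwise, it would have a limit point with $x=0$ or $x=1$, and would enter one of the two open basins. Lemma~\ref{lem:sharp} gives $b_-=b_+$, which proves (i).

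The sets $\{b_c>b\}$ and $\{b_c<b\}$ are open, so that $b_c$ is continuous. It is nondecreasing by Lemma~\ref{lem:order} and strictly increasing by Lemma~\ref{lem:sharp}. Its two limits follow from Lemma~\ref{lem:outside}(i). Part (iii) is proved at the end of Appendix~\ref{app:comparison}.
\end{proof}

For each $b$ in the window, the undecided states thus form the common boundary of the two basins. Adding any positive fraction of expert non-users to such a state makes it return, and adding unskilled AI users makes it lock in. In particular, the union of the basins is open and dense, and the mixed stationary state is unstable for all rates of learning and erosion.

How much must be known about skills to locate this boundary? The simulations of Ref.~\cite{lambiotte} show that mean skills are not enough, that binary skills among non-users favour a return compared with equal skills, and that a closure at second order is accurate in the cases tested. To address this question exactly, let $M_\rH^{(j)}=\langle s^j,\nH\rangle$ and $M^{(j)}=\langle s^j,\nH+\nA\rangle$.

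\begin{theorem}\label{th:moments}
Assume linear imitation and $\lA\ge\lH$.

(i) If two distinct mixed states satisfy $M_\rH^{(j)}\le\tilde M_\rH^{(j)}$ and $M^{(j)}\le\tilde M^{(j)}$ for all $j\ge0$, then $b_c(\nu)<b_c(\tilde\nu)$.

(ii) For every integer $n\ge0$ and every $b\in(\theta^*,1)$, there are two mixed states with the same moments up to order $n$ in both groups, of which one returns and the other locks in.
\end{theorem}

The proof is given in Appendix~\ref{app:moments}. As the powers $s^j$ are convex, part (i) implies that any nontrivial mean-preserving spread of the skills within either group strictly raises $b_c$. By part (ii), a closure of finite order may approximate the boundary well, but it cannot be exact.

\section{Temporary advantages}\label{sec:duration}

The function $b_c$ does not depend on the benefit that the population currently receives. It can therefore be followed while this benefit changes, and it always moves away from it.

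\begin{corollary}\label{cor:duration}
Along a mixed solution, $b_c(\nu_t)$ decreases strictly to $\theta^*$ if $b>b_c(\nu_0)$, and increases strictly to $1$ if $b<b_c(\nu_0)$.
\end{corollary}

\begin{proof}
Let $b>\tilde b=b_c(\nu_0)$, and let $\tilde\nu_t$ be the solution from $\nu_0$ at benefit $\tilde b$. It is undecided, so that $b_c(\tilde\nu_t)=\tilde b$. By Lemma~\ref{lem:order} and Eq.~\eqref{eq:gap}, $\nu_t\preceq\tilde\nu_t$ and $\Delta y>0$ for $t>0$. Hence $b_c(\nu_t)<b_c(\nu_0)$. The argument can be restarted at any time, and the limit follows from $\nu_t\to e_\rA$. The other case is symmetric.
\end{proof}

Suppose that $\theta^*<b<b_c(\nu_0)<b_1$, and that the benefit equals $b_1$ for a duration $D$ before falling back to $b$. There is then a unique finite duration $D^*$ at which $b_c$ reaches $b$. The population returns if $D<D^*$ and locks in if $D>D^*$. Such a critical duration was measured in simulations with exploration in Ref.~\cite{lambiotte}. In the present setting, the seed of adoption is provided by the initial AI users.

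\section{Networks}\label{sec:networks}

We now consider the stochastic dynamics on a connected undirected network, with degrees $1\le d_i\le d$. If the network is infinite, the invading group is initially finite. We use H and A also for the sets of agents with each behaviour, and $\cL$ for the generator of the process. Sums over $(i,j)$ run over links with $i\in\rH$ and $j\in\rA$. Across such a link, $i$ adopts AI at rate $[1-\phi(s_i)]/d_i$ and $j$ abandons it at rate $\phi(s_i)/d_j$. We write $a_i$ for the number of AI users adjacent to $i$.

\subsection{The invasion conditions hold on every network}

A non-user with fewer AI users as neighbours converts others less often, and gives up less often in the same proportion. Learning, however, continues at full speed. This suggests that the branching process of Sec.~\ref{sec:holdout} is the least favourable case for a return.

\begin{theorem}\label{th:universal}
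Let $\alpha_i=d_i/d$, and let the products below refer to the initial configuration, in which skills are arbitrary. If $b<\theta^*$, then
\begin{equation}
\Pr(\text{non-users disappear})\le\prod_{i\in\rH}[1-\alpha_i\,p(s_i)].
\label{eq:boundH}
\end{equation}
If $b>1$, then, with $q=\phi(1)/[1-\phi(1)]<1$,
\begin{equation}
\Pr(\text{AI users disappear})\le\prod_{j\in\rA}[1-\alpha_j(1-q)].
\label{eq:boundA}
\end{equation}
On $d$-regular networks with $d\to\infty$, the probabilities converge to these bounds, respectively for a fixed number of non-users with fixed skills among unskilled AI users, and for a fixed number of AI users among experts.
\end{theorem}

\begin{proof}
Let $Z$ be the product in Eq.~\eqref{eq:boundH}, evaluated along the process. With $p$, $p'$ and $\phi$ taken at $s_i$ unless indicated,
\begin{align}
\frac{\cL Z}{Z}&=\frac1d\sum_{i\in\rH}\frac{a_i(1-\phi)p-d_i\lH(1-s_i)p'}{1-\alpha_ip}-\frac1d\sum_{(i,j)}\phi\,p(s_j)\nonumber\\
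&\le\frac{p(0)}d\sum_{i\in\rH}a_i\phi\Big[\frac{1-p}{1-\alpha_ip}-1\Big]\le0 .
\end{align}
Here we used $d_i\ge a_i$, $p(s_j)\ge p(0)$ and Eq.~\eqref{eq:p}. For the product in Eq.~\eqref{eq:boundA},
\begin{equation}
\frac{\cL Z}{Z}=\frac{1-q}{d}\sum_{(i,j)}\Big[\frac{\phi}{1-\alpha_j(1-q)}-(1-\phi)\Big]\le0,
\end{equation}
because the denominator is at least $q$ and $\phi\le q(1-\phi)$. In both cases, $Z$ is a bounded nonnegative supermartingale that equals $1$ once the group has disappeared. This proves the bounds.

For the last statement, fix $m$. Until the $m$th change of behaviour, a bounded number of agents differ from the background. Each invader then converts background agents, and gives up, at rates within $O(1/d)$ of those of a branching process, and all other changes have total rate $O(1/d)$. For non-users, this is the process of Sec.~\ref{sec:holdout}. For AI users, it has birth rate $1-\phi(1)$, death rate $\phi(1)$ and extinction probability $q$. Its total rate is at least $1$ until extinction, so that the two processes can be coupled to agree for $m$ changes with probability $1-O(1/d)$. Letting $d\to\infty$ and then $m\to\infty$ gives the matching lower bounds.
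\end{proof}

A finite population reaches consensus almost surely. On every finite connected regular network, of any size, a single unskilled non-user therefore brings the whole population back with probability at least $p(0)>0$ when $b<\theta^*$.

\subsection{Sparse networks move both thresholds inwards}

On an infinite network, fix an agent $o$. Let $b_{\rm ret}$ be the supremum of the benefits for which non-users survive forever with positive probability, when all skills start at $0$ and $o$ is the only non-user. Let $b_{\rm ad}$ be the infimum of the benefits for which AI users survive with positive probability, when all skills start at $1$ and $o$ is the only AI user. Both survival probabilities are monotone in $b$ (Appendix~\ref{app:networks}), and both absorbing states resist these invasions for $b_{\rm ret}<b<b_{\rm ad}$.

For a finite nonempty set $F$ of agents, let $\vol F=\sum_{i\in F}d_i$ and let $e(F)$ be the number of links inside $F$. We define
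\begin{equation}
\chi=\sup_F\frac{2e(F)}{\vol F},
\end{equation}
which is one minus the Cheeger constant. It is small when every finite group has most of its links to the outside.

\begin{theorem}\label{th:shift}
There are constants $\gamma,C>0$, depending only on $g$, $b_{\max}$, $\lH$ and $\lA$, such that every infinite connected network with $2\le d_i\le d$ satisfies
\begin{equation}
\frac\gamma d\le b_{\rm ret}-\theta^*\le C\chi,\qquad \frac\gamma d\le1-b_{\rm ad}\le C\chi .
\label{eq:shift}
\end{equation}
On the line $\mathbb Z$ with nearest-neighbour links, $b_{\rm ret}=b_{\rm ad}$.
\end{theorem}

The proof is given in Appendices~\ref{app:networks} and~\ref{app:line}. On the $d$-regular tree, $\chi=2/d$, so that both shifts are exactly of order $1/d$. The inequality $b_{\rm ad}<1$ has no counterpart in a well-mixed population, where erosion does not affect the threshold of adoption. On a network, AI users repeatedly meet neighbours who have tried AI, lost some skill and switched back, and these neighbours are easier to convert than experts. On the line, the direction of motion of a single front decides the outcome, a scenario familiar from spatial models whose mean-field limit is bistable~\cite{durrett}.

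\section{Discussion}\label{sec:discussion}

Without crowding or exploration, the fate of a large well-mixed population at every benefit is encoded in one number. This critical benefit falls strictly while the population moves towards lock-in, and so quantifies the growing switching cost described in Ref.~\cite{lambiotte}. It never reaches $\theta^*$, so that a benefit at or below $\theta^*$ reverses adoption whenever a positive fraction of non-users remains. On the networks of Theorem~\ref{th:shift}, the well-mixed window overstates the range of bistability at both ends.

Several questions remain open. We have not treated crowding or exploration. At exactly $b=b_c(\nu)$, we prove that both behaviours persist, but not that the solution converges to the mixed stationary state. We do not know whether Theorem~\ref{th:moments} extends to nonlinear rules or to slow erosion, nor whether the two thresholds coincide on lattices of dimension two or more.

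\appendix

\section{Comparison of populations}\label{app:comparison}

\paragraph{A driven agent.} An input is a continuous function $u(t)=(y(t),k(t))$ with $0\le y\le1$ and $\epsilon y\le k\le y$. An agent driven by $u$ has two independent Poisson clocks of rate $1$, whose rings carry independent uniform marks in $[0,1]$. At a ring of the first clock, the agent becomes H if the mark is below $k$. At a ring of the second, they become A if the mark is below $(1-y)[1-\phi(s)]$. The output is the expectation of $(f_1,f_2)=(\mathbf 1_\rH,\phi\mathbf 1_\rH)$. A solution of Eq.~\eqref{eq:rate} is the law of a driven agent whose output equals the input.

The distance $\delta$ between two agents is the absolute difference of their skills, plus $1$ if their behaviours differ. For agents who share clocks and marks,
\begin{equation}
\frac{d}{dt}\mathbb E\delta\le C\big(\mathbb E\delta+|\tilde u-u|+|\tilde b-b|\big).
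\label{eq:gronwall}
\end{equation}
The outputs differ by at most $C(\mathbb E\delta+|\tilde b-b|)$. Picard iteration on the input thus gives existence and uniqueness. By Gronwall's inequality, solutions at time $t$ are Lipschitz in the initial state and in $b$, with constant $Ce^{Ct}$, for the Wasserstein distance associated with $\delta$.

Let $P_{r,t}f$ be the expectation of $f$ at time $t$ as a function of the state at time $r$, for a given input and benefit. Write $\nabla f(s)=f(\rH,s)-f(\rA,s)$. Shared rings and the flow of skills preserve the order of two agents, so that $P_{r,t}$ preserves continuous nondecreasing functions. The event that no clock rings gives $\nabla P_{r,t}f_i\ge\epsilon e^{-2(t-r)}$.

\paragraph{Loss of memory.} Consider two agents with the same input, benefit, clocks and marks, and with skill gap $w$. Put $a=2L/\lambda$. Let $V=1-e^{-aw}$ if their behaviours agree, and $V=1$ otherwise. In the first case, $\dot w\le-\lambda w$ and the behaviours separate at rate at most $Lw$, so that the drift of $V$ is at most $-Lwe^{-aw}$. In the second case, the behaviours merge at rate at least $k+\epsilon(1-y)\ge\epsilon$, and $V$ then drops by at least $e^{-a}$. The drift is thus always at most $-\gamma V$. As $V$ is comparable to $\delta$,
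\begin{equation}
\mathbb E\,\delta(t)\le Ce^{-\gamma(t-r)}
\label{eq:memory}
\end{equation}
for any two states at time $r$, uniformly in the input. In particular, a constant input has at most one invariant law.

\paragraph{Response to the input.} Let $\nu_t$ and $\tilde\nu_t$ be the laws of agents driven by $(u,b)$ and $(\tilde u,\tilde b)$, and let $P$ refer to the first. Their generators differ by a bounded jump operator, and variation of constants gives
\begin{align}
\langle f,\tilde\nu_t-\nu_t\rangle={}&\langle P_{t_0,t}f,\tilde\nu_{t_0}-\nu_{t_0}\rangle\nonumber\\
&+\int_{t_0}^t\Big\langle\nabla P_{r,t}f,\ \big[\Delta y\,(1-\phi)+(1-\tilde y)(\tilde\phi-\phi)\big]\tilde n_\rH+\Delta k\,\tilde n_\rA\Big\rangle\,dr,
\label{eq:duhamel}
\end{align}
where inputs and measures in the integral are taken at time $r$. We define a $2\times2$ kernel by
\begin{equation}
K_{i1}(t,r)=\langle(1-\phi)\nabla P_{r,t}f_i,\tilde n_\rH(r)\rangle,\qquad K_{i2}(t,r)=\langle\nabla P_{r,t}f_i,\tilde n_\rA(r)\rangle .
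\end{equation}
The preceding estimates give
\begin{equation}
0\le K_{ij}(t,r)\le Ce^{-\gamma(t-r)},\qquad K_{i1}(t,r)\ge\epsilon^2e^{-2(t-r)}\langle1,\tilde n_\rH(r)\rangle .
\label{eq:kernel}
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:order}.} For the two solutions, $\Delta y=\langle f_1,\tilde\nu-\nu\rangle$ and $\Delta k=\langle f_2,\tilde\nu-\nu\rangle+\langle\tilde\phi-\phi,\tilde n_\rH\rangle$, with $\tilde\phi-\phi\ge\ell(b-\tilde b)\ge0$. The initial term of Eq.~\eqref{eq:duhamel} is nonnegative for $t_0=0$. Hence $\Delta u=\tilde u-u$ satisfies, componentwise,
\begin{equation}
\Delta u(t)\ge\int_0^tK(t,r)\,\Delta u(r)\,dr .
\label{eq:volterra}
\end{equation}
Gronwall's inequality for the negative part of $\Delta u$ gives $\Delta u\ge0$, and Eq.~\eqref{eq:duhamel} then gives $\nu_t\preceq\tilde\nu_t$. The first inequality in Eq.~\eqref{eq:gap} follows by testing the order on $f_2-\epsilon f_1$. The second follows from Eq.~\eqref{eq:y}, which gives $d\Delta y/dt=2\tilde x\Delta k-(\tilde x+2k-y)\Delta y$.

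Suppose finally that the solutions are mixed and that $\Delta y\equiv0$. Equation~\eqref{eq:gap} gives $\Delta k\equiv0$ and $b=\tilde b$. Couple the initial agents in order, and let them share clocks and marks. They remain ordered, and their behaviours almost surely agree at all times, as $\Delta y\equiv0$. A positive skill gap therefore remains positive. From any initial states, both agents are non-users at time $1$ with positive probability. As $\Delta k(1)=0$ and $\phi$ is strictly increasing, the initial gap vanishes almost surely, and $\nu_0=\tilde\nu_0$. \qed

\paragraph{Proof of Theorem~\ref{th:main}(iii).} We use the standard coupling for mean-field limits~\cite{sznitman}. Each of the $N$ agents switches according to the empirical output $u_N$. Let $u$ be the output of the solution started from the initial empirical measure. Give each agent a copy with the same initial state, clocks and marks, but driven by $u$. The copies are independent, and the average of their laws is this solution. If $\bar\delta$ is the average distance between agents and copies, then $\mathbb E|u_N-u|\le C\,\mathbb E\bar\delta+CN^{-1/2}$. The estimate leading to Eq.~\eqref{eq:gronwall} gives $\mathbb E\bar\delta\to0$, so that the empirical measure converges in probability to $\nu_t$ at each fixed time.

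Let $b<b_c(\nu)$, and choose $t$ so that $\Psi_\rH(\nu_t)$ is as small as desired. The function $\Psi_\rH$ is linear in the empirical measure, and its drift is given by the same expression as in the rate equations. It is therefore a supermartingale until it reaches a fixed level $\Psi_0\in(0,1)$. The conditional probability of reaching this level after time $t$ is at most $\Psi_\rH(t)/\Psi_0$. A finite population reaches consensus almost surely, and consensus on AI requires $\Psi_\rH\ge1$. Its probability thus tends to $0$. For $b>b_c(\nu)$, we use $\Psi_\rA$ instead. \qed

\section{Sharpness of the critical benefit}\label{app:sharp}

We prove Lemma~\ref{lem:sharp} by contradiction. Two distinct ordered undecided solutions will produce a positive perturbation that is bounded below over an infinite past. We then show that no such perturbation exists.

\paragraph{A perturbation that does not grow.} By Lemma~\ref{lem:order}, we can shift time so that $\tilde y(0)-y(0)=\eta>0$. Join $(\nu_0,b)$ to $(\tilde\nu_0,\tilde b)$ by a straight segment. The solutions started on this segment are ordered and lie between the two given solutions. They all satisfy $y_*\le y\le1-y_*$ for some $y_*>0$.

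For each integer $n\ge1$, cut the segment into $N_n=\lceil e^{n^2}\rceil$ equal pieces. The increments of $y(n)$ across the pieces sum to at most $1$. For the two solutions at the ends of some piece, we thus have $\Delta y(n)\le1/N_n=\Delta y(0)/\eta$. Let $t_n$ minimise $e^{-t/\sqrt n}\Delta y(t)$ over $[0,n]$. By Eq.~\eqref{eq:gap}, $e^{2t}\Delta y(t)$ is nondecreasing. Hence $e^{-3t_n}\le e^{-\sqrt n}/\eta$, and $t_n\to\infty$. For $-t_n\le t\le0$, the vector $\xi^n(t)=\Delta u(t_n+t)/\Delta y(t_n)$ satisfies
\begin{equation}
e^{t/\sqrt n}\le\xi^n_1(t)\le e^{-2t},\qquad \xi_2^n(t)\ge\epsilon\,\xi_1^n(t).
\end{equation}

On $[0,n]$, the two solutions are within $Ce^{Cn}/N_n\to0$ of each other. By compactness and a diagonal argument, there is a subsequence along which their benefits converge and their shifts by $t_n$ converge, locally uniformly, to the same solution $\bar\nu_t$, defined for all $t\le0$. By Eq.~\eqref{eq:gronwall}, the shifted kernels converge pointwise to the kernel $K$ of the pair $(\bar\nu,\bar\nu)$. Define
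\begin{equation}
(\cK\zeta)(t)=\int_{-\infty}^tK(t,r)\zeta(r)\,dr,\qquad t\le0 .
\end{equation}
By Eq.~\eqref{eq:volterra} and Fatou's lemma, the componentwise lower limit $\xi$ of $\xi^n$ along the subsequence satisfies
\begin{equation}
\xi\ge\cK\xi,\qquad 1\le\xi_1<\infty,\qquad \epsilon\le\xi_2\le\infty .
\label{eq:super}
\end{equation}

\paragraph{A maximum principle.} Let $\zeta$ be bounded and continuous on $t\le0$, with $\cK\zeta\ge\zeta$. We claim that $\zeta_1\le0$ in each of the following cases:
\begin{itemize}
\item[(a)] both components of $\cK\zeta-\zeta$ are bounded below by a positive constant;
\item[(b)] the integral of $\zeta_1$ over every bounded interval is at most $1$.
\end{itemize}
If not, $\Lambda=\sup_{i,t}\zeta_i(t)/\xi_i(t)$ is positive and finite. The function $\psi=\Lambda\xi-\zeta$ is nonnegative and satisfies $\psi\ge\cK\psi+(\cK\zeta-\zeta)$. In case (a), both components of $\psi$ are thus bounded below by a positive constant. In case (b), the integral of $\psi_1$ over any interval of length $2/\Lambda$ is at least $1$. Equation~\eqref{eq:kernel} then gives $\psi_i\ge\epsilon^2y_*e^{-4/\Lambda}$, which is the same conclusion. As $\zeta$ is bounded, it follows that $(1+\gamma)\zeta\le\Lambda\xi$ for some $\gamma>0$. This contradicts the definition of $\Lambda$.

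\paragraph{The limit is stationary.} The output $u=(y,k)$ of $\bar\nu$ has a bounded continuous derivative, because $f_1$ and $f_2$ are continuously differentiable in $s$. Apply Eq.~\eqref{eq:duhamel} to $\bar\nu_t$ and $\bar\nu_{t-h}$, and let $t_0\to-\infty$. The initial term vanishes by Eq.~\eqref{eq:memory}. Dividing by $h$ and letting $h\to0$, with the domination provided by Eq.~\eqref{eq:kernel}, gives $\dot u=\cK\dot u$. Case (b) applies to $\dot u$ and to $-\dot u$, so that $y$ is constant. Equation~\eqref{eq:y} gives $k=y/2$. By Eq.~\eqref{eq:memory}, $\bar\nu_t$ is the invariant law for this constant input, and is therefore a mixed stationary state.

\paragraph{The limit cannot be stationary.} Let $\zeta=(1,\tfrac12)$. Apply Eq.~\eqref{eq:duhamel} to the invariant laws of Sec.~\ref{sec:branch} for the inputs $y\zeta$ and $(y+h)\zeta$. The same two limits give $\cK\zeta=(\partial_yY,\partial_y(YG))$. By Eq.~\eqref{eq:gain}, case (a) applies and gives $\zeta_1\le0$. This contradiction proves Lemma~\ref{lem:sharp}. \qed

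\section{Ordering populations by their moments}\label{app:moments}

We prove Theorem~\ref{th:moments}. Let $\mathcal C$ be the cone of functions $f$ for which $f(\rA,\cdot)$ and $\nabla f$ are power series in $s$ with nonnegative summable coefficients. The inequalities in part (i) say that $\langle f,\nu\rangle\le\langle f,\tilde\nu\rangle$ for all $f\in\mathcal C$. For linear imitation, $\phi=\phi(0)+\beta s/2$ with $\phi(0)\ge\epsilon$, so that $f_1$ and $f_2-\epsilon f_1$ belong to $\mathcal C$.

\paragraph{The cone is preserved.} Conditionally on the times of the rings, $P_{r,t}$ is a composition of three kinds of operators. A ring of the first clock adds $k\nabla f$ to $f(\rA,\cdot)$ and multiplies $\nabla f$ by $1-k$. A ring of the second leaves $f(\rA,\cdot)$ unchanged and multiplies $\nabla f$ by $y+(1-y)\phi$. The flow of skills over a time $\tau$ replaces $f(\rA,s)$ by $f(\rA,s^-)$ and $\nabla f(s)$ by
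\begin{equation}
\nabla f(s^+)+f(\rA,s^+)-f(\rA,s^-),\qquad s^+=1-e^{-\lH\tau}+e^{-\lH\tau}s,\quad s^-=e^{-\lA\tau}s .
\end{equation}
For $\lA\ge\lH$, the polynomials $(s^+)^j-(s^-)^j$ have nonnegative coefficients. All three operators thus preserve $\mathcal C$. The sum of all the coefficients of a function in $\mathcal C$ is its supremum, which these operators do not increase. Averaging over the rings shows that $P_{r,t}$ preserves $\mathcal C$.

\paragraph{Strict monotonicity.} The proof of Lemma~\ref{lem:order} now shows that the order of moments is preserved, together with Eqs.~\eqref{eq:gap} and~\eqref{eq:volterra}. Only its last assertion needs a new argument. If $\Delta y\equiv0$, then again $\Delta k\equiv0$ and $b=\tilde b$. Equation~\eqref{eq:rate} gives
\begin{equation}
\dot M_\rH^{(j)}=j\lH\big(M_\rH^{(j-1)}-M_\rH^{(j)}\big)-\big[x-x\phi(0)+k\big]M_\rH^{(j)}+\tfrac12\beta xM_\rH^{(j+1)}+kM^{(j)},
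\end{equation}
where the first term is absent for $j=0$. If the moments of non-users agree up to order $j$ at all times, then $\tfrac12\beta x\,\Delta M_\rH^{(j+1)}+k\,\Delta M^{(j)}=0$. Both differences are nonnegative, so that both vanish. By induction all moments agree, and the states coincide.

Appendix~\ref{app:sharp} uses the order only through Lemma~\ref{lem:order}, Eq.~\eqref{eq:volterra} and the fact that a segment between ordered states is ordered. Lemma~\ref{lem:sharp} therefore holds for the order of moments, and part (i) follows.

\paragraph{Opposite outcomes.} Place the weights $(-1)^{n+1-i}\binom{n+1}{i}2^{-n}$ at the skills $i/(n+1)$, for $0\le i\le n+1$. This signed measure computes a finite difference of order $n+1$. Its moments vanish up to order $n$ and are positive beyond. Its negative and positive parts are probability measures, which we use as the skill distributions of non-users in two otherwise identical mixed states $\nu$ and $\tilde\nu$.

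Now replace the same fraction of both populations by $e_\rH$, or the same fraction by $e_\rA$. For any fraction below $1$, the moments still agree up to order $n$, and the two critical benefits differ by part (i). By Theorem~\ref{th:main}(ii), their average varies continuously with the fraction, and tends to $1$ for the first replacement and to $\theta^*$ for the second. It thus equals $b$ for some choice. The two states then have opposite outcomes, which proves part (ii). \qed

\section{Bounds on the thresholds of a network}\label{app:networks}

\paragraph{Monotonicity.} Give each ordered pair of neighbours $i,j$ a clock of rate $1/d_i$ with uniform marks. At a ring, $i$ becomes H if $j$ is H and the mark is below $\phi(s_j)$, and $i$ becomes A if $j$ is A and the mark is above $\phi(s_i)$. This construction gives the correct rates. It preserves the order of two configurations, also when the upper one has a smaller benefit.

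\paragraph{Criteria for survival and extinction.} We now prove Eq.~\eqref{eq:shift}, with constants $\gamma$ and $C$ that do not depend on the network. Let $B$ be the number of links between H and A. Behaviours change at total rate at most $B$, and $B\ge1$ until the invaders disappear. Let $\Psi\ge0$ be a function of the configuration and let $\kappa>0$.

If $\cL\Psi\le-\kappa B$, then $\mathbb E\int_0^\infty B\,dt\le\Psi(0)/\kappa$, and the invaders disappear almost surely. Suppose instead that $\cL\Psi\ge\kappa B$, that the jumps of $\Psi$ are bounded by a constant $\Gamma$, and that $\Psi$ vanishes when the invaders disappear. For small $\eta>0$,
\begin{equation}
\cL e^{-\eta\Psi}\le e^{-\eta\Psi}\big(-\eta\kappa+\eta^2\Gamma^2\big)B\le0 .
\end{equation}
The invaders then survive with probability at least $1-e^{-\eta\Psi(0)}$. All the functions below have bounded jumps, as degrees are bounded.

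We start from $W=\sum_{i\in\rH}d_iR(s_i)$ when non-users invade, and from $\vol\rA$ when AI users invade. By Eq.~\eqref{eq:R},
\begin{align}
\cL W&=\sum_{i\in\rH}(d_i-a_i)\lH(1-s_i)R'(s_i)+\sum_{(i,j)}\Big\{\phi(s_i)[R(s_j)-1]+(\phi-\phi_*)(s_i)[1+R(s_i)]\Big\},\label{eq:LW}\\
\cL\vol\rA&=\sum_{(i,j)}[1-2\phi(s_i)].\label{eq:LA}
\end{align}
We take $b\ge\theta^*$ in the first case and $b\le1$ in the second.

\paragraph{Lower bound on $b_{\rm ret}-\theta^*$.} Let $\Pi=\sum_{i\in\rH}(d_i-a_i)(1-s_i)$, which is a sum over ordered pairs of adjacent non-users. Each term decays at rate $\lH$ and is destroyed at rate at most $2$. A term $1-s_j$ is created whenever an AI user $j$ copies a non-user. Hence
\begin{equation}
\cL\Pi\ge-C\Pi+\frac\epsilon d\sum_{(i,j)}(1-s_j),\qquad \cL W\ge\gamma\Pi+\gamma\sum_{(i,j)}s_j-C(b-\theta^*)B .
\end{equation}
For a small constant $\eta_0$, it follows that $\cL(W+\eta_0\Pi)\ge[\gamma/d-C(b-\theta^*)]B$. Non-users can survive whenever the bracket is positive.

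\paragraph{Lower bound on $1-b_{\rm ad}$.} Let $Q_0=\sum_{(i,j)}(1-s_i)$. Consider the paths $i,j,l$ of three distinct agents with $i\in\rH$ and $j\in\rA$. Let $Q_1$ and $Q_2$ be the sums of $(1-s_j)/d_j$ and of $1/d_j$ over the paths with $l\in\rA$. Let $Q_3$ be the sum of $1/d_j$ over those with $l\in\rH$. As $d_j\ge2$, we have $Q_2+Q_3\ge B/2$. Each term in these sums is destroyed at rate at most $3$, and
\begin{align}
\cL\vol\rA&\ge2\ell Q_0-2L(1-b)B,&\cL Q_0&\ge\epsilon Q_1-CQ_0,\nonumber\\
\cL Q_1&\ge\lA Q_2-CQ_1,&\cL Q_2&\ge\frac\epsilon dQ_3-CQ_2 .
\end{align}
The first inequality follows from Eq.~\eqref{eq:LA}. The positive terms in the other three come, respectively, from $j$ copying $i$, from the erosion of $s_j$, and from $l$ copying $j$. Choose $\eta_0$, $\eta_1$ and $\eta_2$ successively small enough that each loss term is at most half of the preceding gain. Then
\begin{equation}
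\cL\big(\vol\rA+\eta_0Q_0+\eta_1Q_1+\eta_2Q_2\big)\ge[\gamma/d-2L(1-b)]B,
\end{equation}
and AI users can survive whenever the bracket is positive.

\paragraph{Upper bounds.} Both thresholds lie in $[0,b_{\max}]$, so that we may assume $\chi\le1/2$. The set $F$ of invaders then satisfies $\vol F\le2B$. For numbers $w_l\in[0,1]$ attached to the other agents, finitely many of which are nonzero,
\begin{equation}
\sum_{m\in F}\ \sum_{l\notin F,\ l\text{ adjacent to }m}w_l\le\chi\Big(\vol F+\sum_{l\notin F}d_lw_l\Big).
\label{eq:layer}
\end{equation}
This follows by applying the definition of $\chi$ to $F\cup\{l:w_l>r\}$ and integrating over $r\in[0,1]$.

When non-users invade, let $U=\sum_{j\in\rA}d_js_j$, for which $\cL U\le B-\lA U$. We have $\sum_{i\in\rH}(d_i-a_i)\le\chi\vol\rH$. Equations~\eqref{eq:LW} and~\eqref{eq:layer}, with $w_l=s_l$, thus give
\begin{equation}
\cL W\le C_1\chi(B+U)-2\ell(b-\theta^*)B
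\end{equation}
for a constant $C_1$. The function $W+C_1\chi U/\lA$ has drift at most $[C\chi-2\ell(b-\theta^*)]B$.

When AI users invade, let $U=\sum_{i\in\rH}d_i(1-s_i)$, for which $\cL U\le B-\lH U$. Equations~\eqref{eq:LA} and~\eqref{eq:layer}, with $w_l=1-s_l$, give
\begin{equation}
\cL\vol\rA\le2LQ_0-2\ell(1-b)B\le2L\chi(2B+U)-2\ell(1-b)B .
\end{equation}
The function $\vol\rA+2L\chi U/\lH$ has drift at most $[C\chi-2\ell(1-b)]B$. In both cases, the invaders disappear when the bracket is negative. This proves Eq.~\eqref{eq:shift}. \qed

\section{Fronts on the line}\label{app:line}

Suppose that the agents at positions up to $X$ are non-users and that the others use AI, with arbitrary skills. This form is preserved. The front $X$ jumps at the times $\tau_1,\tau_2,\dots$ of a Poisson process of rate $1/2$. It moves to the right if a uniform mark is below $\phi(s_X)$, and to the left otherwise. Let $X_n$ be its displacement after $n$ jumps.

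\paragraph{The front has a speed.} We couple two fronts through the same times and marks, as is done for chains with fading memory~\cite{harris}. While their steps agree, agents at the same position relative to each front have the same behaviour, and their skills differ by at most $e^{-\lambda t}$. From any two skill profiles, all steps therefore agree with probability at least
\begin{equation}
\pi_0=\mathbb E\prod_{m\ge1}\max\big(2\epsilon,\,1-Le^{-\lambda\tau_m}\big)>0 .
\end{equation}
The same bound applies after each disagreement, so that the expected number of disagreements is at most $1/\pi_0$. The initial skills thus change $\mathbb EX_n$ by at most $2/\pi_0$.

It follows that $\mathbb EX_n$ is additive in $n$ up to a bounded error. Hence $\mathbb EX_n=nv(b)+O(1)$ for some $v(b)$, uniformly in the initial skills. It also follows that the martingale obtained by conditioning $X_n$ on successive jumps has bounded increments. The Azuma--Hoeffding inequality gives
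\begin{equation}
\Pr\big(|X_n-nv(b)|\ge C+r\big)\le2e^{-\gamma r^2/n},\qquad r\ge0,
\label{eq:azuma}
\end{equation}
again uniformly in the skills. In particular, $X_n/n\to v(b)$ almost surely.

\paragraph{The speed is strictly decreasing.} From the same configuration, compare the evolution after a step to the right with that after a step to the left. The coupling keeps both positions and skills ordered. Indeed, the positions differ by an even number, and when they coincide the upper front steps to the right whenever the lower one does. With probability at least $\pi_0$, their distance remains $2$ forever. A step to the right rather than to the left thus raises the expected position at any later step by at least $2\pi_0$.

Let $\tilde b<b$, and replace $b$ by $\tilde b$ in steps $1,2,\dots,n$, one step at a time. Each replacement raises the probability of moving to the right at that step by at least $\ell(b-\tilde b)$, while all later steps still use $b$. Summing the gains and dividing by $n$ gives
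\begin{equation}
v(\tilde b)-v(b)\ge2\pi_0\ell(b-\tilde b).
\label{eq:speed}
\end{equation}

\paragraph{The sign of the speed decides both invasions.} Let $v(b)>0$. By Eq.~\eqref{eq:azuma}, there is an $m$ such that, from any skills, the front never retreats by $m$ with probability at least $1/2$. Requiring the first $m$ steps to be to the right shows that $X_n\ge0$ for all $n$ with probability at least $\epsilon^m/2$. While a lone non-user at $o$ keeps their behaviour, their skill is deterministic, and the two sides evolve as independent fronts. With positive probability, neither front ever removes $o$, and non-users survive.

For a lone AI user at $o$, use the coupling of Appendix~\ref{app:networks}. The set of AI users is contained in those of the two processes in which AI initially occupies $(-\infty,o]$ and $[o,\infty)$. As $v(b)>0$, these half-lines retreat and eventually become disjoint. AI users thus disappear almost surely.

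For $v(b)<0$, the same arguments apply with the two behaviours exchanged. By Theorem~\ref{th:universal}, it follows that $v\ge0$ below $\theta^*$ and $v\le0$ above $1$. By Eq.~\eqref{eq:speed}, $v$ changes sign at a single benefit, which therefore equals both $b_{\rm ret}$ and $b_{\rm ad}$. This completes the proof of Theorem~\ref{th:shift}. \qed

\begin{thebibliography}{99}
\bibitem{liu} G. Liu, B. Christian, T. Dumbalska, M. A. Bakker, and R. Dubey, AI assistance reduces persistence and hurts independent performance, arXiv:2604.04721 (2026).
\bibitem{budzyn} K. Budzy\'n et al., Endoscopist deskilling risk after exposure to artificial intelligence in colonoscopy: A multicentre, observational study, Lancet Gastroenterol. Hepatol. \textbf{10}, 896 (2025).
\bibitem{huang} L. Huang and N. K. Vishnoi, Path dependence under adaptive AI delegation, arXiv:2603.02950 (2026).
\bibitem{park} J. Park, M. Kim, and S. Han, The enrichment paradox: Critical capability thresholds and irreversible dependency in human--AI symbiosis, arXiv:2603.24391 (2026).
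\bibitem{frigerio} G. Frigerio, S. Caruso, G. Livan, and V. Latora, Modeling the coevolution of human skills and AI adoption, arXiv:2610.24794 (2026).
\bibitem{lambiotte} R. Lambiotte, Skill erosion, individual memory and the reversibility of AI adoption, arXiv:2611.04886 (2026).
\bibitem{hirsch} M. W. Hirsch, Stability and convergence in strongly monotone dynamical systems, J. Reine Angew. Math. \textbf{383}, 1 (1988).
\bibitem{jiang} J. Jiang, X. Liang, and X.-Q. Zhao, Saddle-point behavior for monotone semiflows and reaction--diffusion models, J. Differential Equations \textbf{203}, 313 (2004).
\bibitem{lqyz} C. Liu, B. Qu, J. Yao, and Y. Zhi, Connecting orbits in cooperative McKean--Vlasov SDEs, arXiv:2407.18853 (2024).
\bibitem{zlatos} A. Zlato\v{s}, Sharp transition between extinction and propagation of reaction, J. Amer. Math. Soc. \textbf{19}, 251 (2006).
\bibitem{polacik} P. Pol\'a\v{c}ik, Threshold solutions and sharp transitions for nonautonomous parabolic equations on $\mathbb R^N$, Arch. Ration. Mech. Anal. \textbf{199}, 69 (2011).
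\bibitem{lieberman} E. Lieberman, C. Hauert, and M. A. Nowak, Evolutionary dynamics on graphs, Nature \textbf{433}, 312 (2005).
\bibitem{antal} T. Antal, S. Redner, and V. Sood, Evolutionary dynamics on degree-heterogeneous graphs, Phys. Rev. Lett. \textbf{96}, 188104 (2006).
\bibitem{strassen} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. \textbf{36}, 423 (1965).
\bibitem{durrett} R. Durrett and S. Levin, The importance of being discrete (and spatial), Theor. Popul. Biol. \textbf{46}, 363 (1994).
\bibitem{sznitman} A.-S. Sznitman, Topics in propagation of chaos, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics Vol.~1464 (Springer, Berlin, 1991), p.~165.
\bibitem{harris} T. E. Harris, On chains of infinite order, Pacific J. Math. \textbf{5}, 707 (1955).
\end{thebibliography}

\end{document}
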